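# Rare chance constraints that are convex in a Gaussian uncertainty: the sharp safety factor of large deviation methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large deviation methods replace a chance constraint with small risk level $\alpha$ by a subproblem that seeks the most likely failure. It has been doubted that they can work when the constraint is convex in the uncertainty, as joint linear and conic constraints are. We determine what they can achieve in this case, for Gaussian uncertainty and subproblems solved to global optimality. Conservatism is measured by a safety factor that multiplies the noise. For the value-at-risk of any convex function, in any dimension, two random subproblems attain the factor $\sqrt{e/(e-1)}+o(1)\approx1.26$ as $\alpha\to0$, with probability at least $2/3$. The constant is optimal: any fixed smaller factor requires $\alpha^{-c}$ adaptively chosen Gaussian subproblems, already in dimension $O(\log(1/\alpha))$. Deterministic methods lose a factor that grows with the dimension. Our method replaces the covariance matrix by a sample covariance built from about $2\log(1/\alpha)$ samples. It certifies the risk of a given decision without any convexity assumption. For problems that are also convex in the decision, it gives convex formulations with explicit feasibility and cost guarantees under Gaussian mixtures.

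## 1. Introduction

Structures, power grids and communication networks are designed to fail only with very small probability. Such requirements lead to the problem

$$
\underset{u\in\mathcal U}{\text{minimize}}\quad J(u)\qquad\text{subject to}\quad \mathbb P\big(F(u,\xi)>z\big)\le\alpha,\qquad\alpha\ll1, \tag{1.1}
$$

where $\mathcal U\subseteq\mathbb R^m$ is the set of decisions and $\xi\in\mathbb R^n$ is a Gaussian or Gaussian mixture vector. Direct sampling needs about $1/\alpha$ draws to see one failure.

Tong, Subramanyam and Rao [21] avoid this cost through large deviation theory (LDT). For $\xi\sim\mathcal N(\mu,\Sigma)$, their method rests on the subproblem

$$
\min_\xi\big\{I(\xi):F(u,\xi)\ge z\big\},\qquad I(\xi)=\tfrac12(\xi-\mu)^\top\Sigma^{-1}(\xi-\mu). \tag{1.2}
$$

Their first-order formulation requires this minimum to be at least $\beta^2/2$, where $\beta=-\Phi^{-1}(\alpha)$. Its size does not grow with the rarity of the event, and it is safe when $F(u,\cdot)$ is concave.

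Many constraints are instead *convex* in $\xi$. Examples are systems of linear inequalities, conic constraints, and pointwise bounds on the state of a linear partial differential equation (PDE) with a random source. Failure can then occur in many directions, and the most likely one may carry little of the risk. The authors of [21] close by doubting that their method, or possibly LDT itself, can succeed here. We ask how well (1.1) can be solved in this case with a number of subproblems of type (1.2) that does not grow like a power of $1/\alpha$.

### 1.1. Overview of methodology and contributions

Let $J^\star(\kappa)$ be the optimal value of (1.1) when every covariance matrix is multiplied by $\kappa^2$. A decision has *safety factor* $\kappa$ if it is feasible in (1.1) and costs at most $J^\star(\kappa)$. The answer to our question is the constant

$$
\kappa^\star=\sqrt{\frac e{e-1}}=1.2577\ldots
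$$

The method draws $k\approx\beta^2$ ordinary samples of $\xi$ and solves (1.2) with $\Sigma$ replaced by their sample covariance. This matrix is a poor estimate of $\Sigma$ when $n\gg k$, but its errors supply the margin needed to cover all failure directions together. Our contributions are as follows.

1. We prove that the ellipsoid spanned by $k=\lceil(\beta+3)^2\rceil$ Gaussian samples meets any given Borel set of probability at least $\alpha$ with probability at least $1/2$ (Theorem 3.2). Hence $\lceil\log_2(1/\delta)\rceil$ globally solved subproblems in $k$ variables certify a decision with confidence $1-\delta$, without smoothness or convexity.

2. For problems that are convex in $u$ and separately in $\xi$, we give a convex formulation with $O(m+\log(1/\delta))$ subproblems per mixture component (Theorem 4.1). With probability at least $1-2\delta$, it attains an explicit safety factor that is independent of $n$ and $F$. For fixed $m$, $\delta$ and mixture weights, this factor tends to $\kappa^\star$ as $\alpha\to0$.

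3. Our main result, Theorem 5.2, shows that $\kappa^\star$ is the exact threshold as $\alpha\to0$. For a value-at-risk problem, two subproblems reach it. Any fixed smaller factor needs $\alpha^{-c}$ subproblems once $n\ge C\log(1/\alpha)$, even if their means and covariances are chosen adaptively and all derivatives at their solutions are revealed. A deterministic method with $Q$ subproblems has factor at least $(\sqrt n-2)/\sqrt{2\log(2Q/\alpha)}$.

These results count global solutions of subproblems. Such a subproblem can be hard for general $F$, and we claim no general bound on running time.

Section 2 reviews related work. Section 3 proves the geometric estimates, and Section 4 turns them into formulations. Section 5 proves optimality. Section 6 describes cases with tractable subproblems, and Section 7 concludes.

### 1.2. Notation and setup

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B^k$ and $S^{k-1}$ for the closed unit ball and the unit sphere in $\mathbb R^k$. An *ellipsoid* is a set $E=c+LB^d$, where $L$ is any $n\times d$ matrix, possibly zero. Its support function is $h_E(y)=c\cdot y+|L^\top y|$.

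The standard Gaussian measure on $\mathbb R^n$ is $\gamma$, and $g$ has law $\gamma$. The matrix $G\in\mathbb R^{n\times k}$ has independent $\mathcal N(0,1)$ entries. The standard normal distribution function is $\Phi$, and $\chi_d$ is the norm of a standard Gaussian vector in $\mathbb R^d$.

Throughout, $F$ and $J$ are continuous and $\alpha\le\Phi(-1)$. Thus $\beta=-\Phi^{-1}(\alpha)\ge1$, and $\beta^2\sim2\log(1/\alpha)$ as $\alpha\to0$.

We use the following standard facts about Gaussian measure.

- *Tails:* $\Phi(-x)\le e^{-x^2/2}\min\{1,1/(x\sqrt{2\pi})\}$ for $x>0$.
- *Poincaré inequality:* $\operatorname{Var}f(g)\le\mathbb E|\nabla f(g)|^2$. In particular, $\sqrt{d-1}\le\mathbb E\chi_d\le\sqrt d$.
- *Concentration:* $\mathbb P(|f(g)-\mathbb Ef(g)|\ge x)\le2e^{-x^2/2}$ if $f$ is 1-Lipschitz.
- *Isoperimetry:* if $\gamma(A)\ge\Phi(b)$, the open $r$-neighborhood of $A$ has measure at least $\Phi(b+r)$.

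## 2. Literature review

### 2.1. Sampling-based methods

The scenario approach [5] enforces the constraint on a number of samples proportional to $1/\alpha$. Nemirovski and Shapiro [20] reduce this number by amplifying the noise. Choi, Deo, Lagoa and Subramanyam [6] scale the decision instead, with asymptotic guarantees for a wide class of tails. For Gaussian noise, scaling by $\kappa$ leaves a sample size of roughly $\alpha^{-1/\kappa^2}$. A bounded scaling factor therefore still costs a power of $1/\alpha$.

Erdoğan and Iyengar [12] enforce the constraint on a ball around each sample, in order to handle distributional ambiguity. Our formulation also uses random sets as scenarios. The argument that passes from a fixed decision to the optimizer is the usual one from scenario theory.

### 2.2. Large deviation and robust methods

The formulations of [21] build on the dominating point estimates of [7]. Later work derives scaling laws for (1.1) as $\alpha\to0$ with the problem held fixed [2, 8], and designs importance samplers from the local geometry of the failure set [23]. Our guarantees are of a different kind, since they hold uniformly over all dimensions and all convex constraints.

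Robust optimization [1] enforces the constraint on a fixed ellipsoid. Radius $\beta$ is exact for one linear inequality. A ball that is safe for every convex constraint must have probability $1-\alpha$, and so radius at least about $\sqrt n$.

### 2.3. Gaussian geometry

For a norm, the maximum over a random $k$-dimensional ellipsoid is comparable to the Gaussian $L^k$ norm, up to universal constants. This follows from classical estimates [17, 18]. We need arbitrary sets and the exact constant. Klartag and Regev [15] study how random subspaces sample arbitrary sets, but their subspaces have dimension proportional to $n$.

Our starting point is Neeman's inequality [19] for nonnegatively correlated Gaussian vectors, which extends results of Borell [4] and of Isaksson and Mossel [14]. Lemma 3.1 adapts Neeman's computation to correlations of either sign, using stochastic calculus in the style of Eldan [10]. The new step is the choice of comparison process in Theorem 3.2.

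## 3. Large deviation theory in a random subspace

We show that the random ellipsoid $GB^k$ meets sets that are not too rare, and stays inside convex sets whose complements are rare enough.

### 3.1. A comparison inequality

**Lemma 3.1 (Comparison with signed correlations).** *Let $X_1,\dots,X_p$ be jointly Gaussian centered vectors in $\mathbb R^n$ with $\mathbb EX_iX_j^\top=R_{ij}\mathrm I_n$ and $R_{ii}=1$. Let $Z\sim\mathcal N(0,C)$ in $\mathbb R^p$, where $C_{ii}=1$ and $C_{ij}\ge|R_{ij}|$. If $K$ is a Borel set with $\gamma(K)\le\Phi(b)$, then*

$$
\mathbb P(X_i\in K\text{ for all }i)\le\mathbb P(Z_i\le b\text{ for all }i).
$$

*Proof.* We may assume that $C$ is nonsingular. Indeed, replace each $X_i$ by $\sqrt{1-\eta}\,X_i$ plus independent $\mathcal N(0,\eta\mathrm I_n)$ noise, and do likewise for $Z_i$. The hypotheses are preserved. Both sides converge as $\eta\to0$, because the Ornstein–Uhlenbeck semigroup is continuous on $L^2$.

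Let $\varphi_C$ be the density of $Z$, and set $\Psi(y)=\mathbb P(Z_i\le y_i\text{ for all }i)$. Then $\partial_i\partial_j\Psi\ge0$ for $i\ne j$. Moreover, $\partial_i\Psi(y)$ is the integral of $\varphi_C(y-x)$ over $\{x\ge0:x_i=0\}$. The identity $\sum_jC_{ij}\partial_j\varphi_C(x)=-x_i\varphi_C(x)$ therefore gives

$$
\partial_i^2\Psi+y_i\,\partial_i\Psi=-\sum_{j\ne i}C_{ij}\,\partial_i\partial_j\Psi. \tag{3.1}
$$

Realize $X_i$ as $W_i(1)$, where the $W_i$ are standard Brownian motions in $\mathbb R^n$ with cross-variations $R_{ij}\mathrm I_n\,ds$. For $0<\eta<1/2$, put

$$
f=\eta+(1-2\eta)\mathbf 1_K,\qquad h(s,x)=\Phi^{-1}\big(\mathbb Ef(x+\sqrt{1-s}\,g)\big).
$$

For $s<1$, the function $\Phi(h)$ solves the backward heat equation. Hence $\partial_sh+\frac12\Delta h=\frac12h|\nabla h|^2$. With $y_i=h(s,W_i(s))$ and $v_i=\nabla h(s,W_i(s))$, Itô's formula gives

$$
dy_i=v_i\cdot dW_i+\tfrac12y_i|v_i|^2\,ds.
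$$

By (3.1), the drift of $\Psi(y)$ equals

$$
\frac12\sum_{i<j}\partial_i\partial_j\Psi\,\Big(2R_{ij}\,v_i\cdot v_j-C_{ij}\big(|v_i|^2+|v_j|^2\big)\Big)\le0.
$$

So $\Psi(y)$ is a bounded supermartingale. By martingale convergence, $\Phi(y_i)\to f(X_i)$ almost surely as $s\to1$. Writing $\mathbf 1=(1,\dots,1)$, we obtain

$$
\Psi\big(\Phi^{-1}(1-\eta)\mathbf 1\big)\,\mathbb P(X_i\in K\text{ for all }i)\le\Psi\big(\Phi^{-1}(\mathbb Ef(g))\mathbf 1\big).
$$

Letting $\eta\to0$ proves the lemma. ∎

### 3.2. Detection of arbitrary rare events

The vectors $Gt$, for $t\in S^{k-1}$, have correlations $t\cdot t'$. We dominate $|t\cdot t'|$ by the kernel $(1+(t\cdot t')^2)/2$. Let $W$ be a $k\times k$ matrix of independent standard normal variables, and let $g_0$ be one more such variable. Define

$$
\zeta_k=\frac1{\sqrt2}\Big(g_0+\lambda_{\max}\big(\tfrac12(W+W^\top)\big)\Big).
$$

**Theorem 3.2 (Hitting probability of a random ellipsoid).** *For every $n$ and every Borel set $A\subseteq\mathbb R^n$ with $\gamma(A)\ge\Phi(-b)$,*

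$$
\mathbb P\big(GS^{k-1}\cap A\ne\emptyset\big)\ge\mathbb P(\zeta_k>b). \tag{3.2}
$$

*If $b\ge1$ and $k\ge(b+3)^2$, the right-hand side is at least $1/2$.*

*Proof.* On $S^{k-1}$, the process $Z_t=(g_0+t^\top Wt)/\sqrt2$ has unit variance, covariance $(1+(t\cdot t')^2)/2\ge|t\cdot t'|$, and maximum $\zeta_k$. Apply Lemma 3.1 with $K=A^c$ to finite sets that increase to a countable dense subset of the sphere. This gives (3.2).

The symmetric matrix $(W+W^\top)/2$ has the same eigenvalue law as a tridiagonal matrix with $\mathcal N(0,1)$ diagonal entries and off-diagonal entries $\chi_{k-1}/\sqrt2,\dots,\chi_1/\sqrt2$; see [9]. Put $\ell=\lfloor\sqrt k\rfloor$. Test this matrix on the unit vector with entries $x_j=\sqrt{2/(\ell+1)}\sin(j\pi/(\ell+1))$ for $j\le\ell$ and zero otherwise. Since $\sum_jx_jx_{j+1}=\cos(\pi/(\ell+1))$, we get for $k\ge16$

$$
\mathbb E\zeta_k\ge\sqrt{k-\ell}\,\cos\frac\pi{\ell+1}\ge\big(\sqrt k-0.6\big)\Big(1-\frac{\pi^2}{2k}\Big)\ge\sqrt k-2.
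$$

Thus $\mathbb E\zeta_k\ge b+1$. The Poincaré inequality gives $\operatorname{Var}\zeta_k\le1$, and Cantelli's inequality gives $\mathbb P(\zeta_k\le b)\le1/2$. ∎

The bound (3.2) is asymptotically exact. A half-space of measure $\Phi(-b)$ is hit with probability $\mathbb P(\chi_k>b)$. Both $\chi_k-\sqrt k$ and $\zeta_k-\sqrt k$ converge in law to $\mathcal N(0,1/2)$, the latter because the largest eigenvalue is $\sqrt{2k}+O_{\mathbb P}(k^{-1/6})$ [22]. So half-spaces are the hardest sets of given measure to hit, up to an additive error that vanishes as $k\to\infty$, uniformly in $n$ and $b$.

### 3.3. Containment in convex safe sets

**Proposition 3.3 (Containment).** *Let $k\ge2$, $s\ge1$ and $b>0$. If $K\subseteq\mathbb R^n$ is closed and convex, and $\mathbb P(s\kappa^\star g\notin K)\le\Phi(-b)$, then*

$$
\mathbb P\big(GB^k\not\subseteq K\big)\le\frac{\sqrt k}{sb}\,\exp\Big(\frac{k-s^2b^2}2\Big).
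$$

*Proof.* We first remove $s$, using the dilation inequality of Landau and Shepp [16]. The convex set $K'=K/(s\kappa^\star)$ has measure at least $\Phi(b)$. It contains $bB^n$, since otherwise it would lie in a half-space of smaller measure. Hence $sK'\supseteq K'+(s-1)bB^n$, and isoperimetry gives

$$
\mathbb P(\kappa^\star g\notin K)\le\Phi(-sb).
$$

Suppose that $GB^k\not\subseteq K$. By separation, there is a vector $y$ with $y\cdot x\le1$ on $K$ and $|G^\top y|>1$. Then $\kappa^\star Gt\notin K$ for every $t$ in the spherical cap

$$
\big\{t\in S^{k-1}:t\cdot G^\top y\ge|G^\top y|/\kappa^\star\big\}.
$$

The base of this cap is a disk of radius $\sqrt{1-(\kappa^\star)^{-2}}=e^{-1/2}$. Its normalized area is therefore at least

$$
e^{-(k-1)/2}\,\frac{\operatorname{vol}B^{k-1}}{k\operatorname{vol}B^k}\ge\frac{e^{-k/2}}{\sqrt{2\pi k}}.
$$

Take $t$ uniform on the sphere and independent of $G$. Then $Gt$ has law $\gamma$, so

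$$
\frac{e^{-k/2}}{\sqrt{2\pi k}}\;\mathbb P\big(GB^k\not\subseteq K\big)\le\mathbb P(\kappa^\star Gt\notin K)\le\frac{e^{-s^2b^2/2}}{sb\sqrt{2\pi}}.\qquad∎
$$

## 4. Explicit formulations for Gaussian and Gaussian mixture parameters

Let $\xi\sim\sum_{i=1}^Mw_i\,\mathcal N(\mu_i,\Sigma_i)$, where $M=1$ is the Gaussian case. Set $k=\lceil(\beta+3)^2\rceil$, and draw independent copies $G_1,\dots,G_N$ of $G$. Our formulation is

$$
\begin{aligned}
&\underset{u\in\mathcal U}{\text{minimize}}&&J(u)\\
&\text{subject to}&&\max_{t\in B^k}F\big(u,\mu_i+\Sigma_i^{1/2}G_jt\big)\le z,\qquad i\le M,\ j\le N.
\end{aligned} \tag{4.1}
$$

To see the link with (1.2), note that $\hat\Sigma_{ij}=\Sigma_i^{1/2}G_jG_j^\top\Sigma_i^{1/2}/k$ is a sample covariance. Let $\hat I_{ij}$ be the rate function of $\mathcal N(\mu_i,\hat\Sigma_{ij})$. Each constraint in (4.1) is equivalent to

$$
\inf\big\{\hat I_{ij}(\xi):F(u,\xi)>z\big\}\ge k/2.
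$$

This is a first-order LDT constraint with a random covariance of rank at most $k$.

We use two conditions.

- **(C1)** The set $\mathcal U$ is compact and convex, and $J$ and each $F(\cdot,\xi)$ are convex.
- **(C2)** Each $F(u,\cdot)$ is convex.

Under (C1), problem (4.1) is convex. When it is feasible, let $\hat u$ be its optimal solution of least norm.

**Theorem 4.1 (Properties of the random LDT formulation).** *Let $0<\delta<1$.*

1. *A fixed $u$ that violates the chance constraint in (1.1) is feasible in (4.1) with probability at most $2^{-N}$.*
2. *Assume (C1) and $N\ge5m+3\log(1/\delta)$. The probability that (4.1) is feasible and $\hat u$ violates the chance constraint is at most $\delta$.*
3. *Assume (C2) and $\alpha<w_{\min}/2$, where $w_{\min}=\min_iw_i$. Put $\beta_0=-\Phi^{-1}(\alpha/w_{\min})$. With probability at least $1-\delta$, the optimal value of (4.1) is at most $J^\star(\kappa)$, where*

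$$
\kappa=\kappa^\star\,\frac{\sqrt{k+2\log(MN/\delta)}}{\beta_0}. \tag{4.2}
$$

*In particular, $\kappa\to\kappa^\star$ as $\alpha\to0$ whenever $\log\big(N/(\delta w_{\min})\big)=o(\log(1/\alpha))$.*

*Proof of claim 1.* For some component $i$, the set $\{x:F(u,\mu_i+\Sigma_i^{1/2}x)>z\}$ has Gaussian measure greater than $\alpha$. By Theorem 3.2, the ellipsoids $G_jB^k$ meet it independently, each with probability at least $1/2$.

*Proof of claim 2.* Let $\mathcal U_j\subseteq\mathcal U$ be the convex set cut out by the constraints that involve $G_j$. Order decisions lexicographically by $(J(u),|u|)$. For $T\subseteq\{1,\dots,N\}$, let $u_T$ be the unique least point of $\mathcal U\cap\bigcap_{j\in T}\mathcal U_j$, when this set is nonempty.

Suppose that (4.1) is feasible. The points of $\mathcal U$ that strictly precede $\hat u$ form a convex set disjoint from $\bigcap_j\mathcal U_j$. By Helly's theorem, it is already disjoint from the intersection of at most $m$ of the $\mathcal U_j$. So $\hat u=u_T$ for some $T$ with $|T|\le m$.

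For fixed $T$, the point $u_T$ is independent of the matrices $G_j$ with $j\notin T$. By claim 1, the probability in question is at most

$$
\sum_{d\le m}\binom Nd2^{d-N}\le6^m2^{-N}\sum_{d\le N}\binom Nd3^{-d}=6^m(2/3)^N\le\delta.
$$

*Proof of claim 3.* There is nothing to prove if $J^\star(\kappa)=+\infty$. Otherwise, let $u$ be feasible for the inflated problem. The sets $K_i=\{x:F(u,\mu_i+\Sigma_i^{1/2}x)\le z\}$ are closed and convex, and

$$
\mathbb P(\kappa g\notin K_i)\le\alpha/w_i\le\Phi(-\beta_0).
$$

Apply Proposition 3.3 with $b=\beta_0$ and $s=\kappa/\kappa^\star\ge1$. It gives $\mathbb P(G_jB^k\not\subseteq K_i)\le\delta/(MN)$. Hence $u$ is feasible in (4.1) with probability at least $1-\delta$. The claim follows by letting $J(u)$ decrease to $J^\star(\kappa)$. The last statement uses $M\le1/w_{\min}$ and $\beta_0\sim\beta$. ∎

## 5. Limits of large deviation theory for convex constraints

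### 5.1. Oracle model

For the lower bounds, one decision variable suffices. Take $\xi\sim\mathcal N(0,\mathrm I_n)$, $\mathcal U=\mathbb R$, $J(u)=u$, $F(u,\xi)=f(\xi)-u$ and $z=0$, where $f:\mathbb R^n\to\mathbb R$ is convex. Then $J^\star(\kappa)$ is the value-at-risk

$$
q_\kappa(f)=\min\big\{u:\mathbb P(f(\kappa g)>u)\le\alpha\big\}.
$$

An algorithm learns about $f$ through an *LDT oracle*. A query specifies any $c\in\mathbb R^n$ and any matrix $L$ with $n$ rows, and poses one of two problems:

- **(O1)** minimize $|t|^2/2$ subject to $f(c+Lt)\ge z'$, for a chosen level $z'$;
- **(O2)** maximize $f(c+Lt)$ subject to $|t|\le1$.

Problem (O1) is (1.2) for the distribution $\mathcal N(c,LL^\top)$. Problem (O2) is its inverse form, a robust optimization subproblem over an ellipsoid. The choice $L=0$ gives ordinary evaluation.

The oracle either reports infeasibility or returns a global solution $t^\star$ together with the germ of $f$ at $c+Lt^\star$. The germ determines the value and all derivatives that exist there. Queries may be adaptive and random, and other computation is free.

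For $\kappa\ge1$, an algorithm is *$\kappa$-tight* if its output lies in $[q_1(f),q_\kappa(f)]$ with probability at least $2/3$. This must hold for every convex $f$ and every way in which the oracle breaks ties. We count queries in the worst case.

### 5.2. An inequality for all ellipsoids

We will hide a second-order cone constraint behind a system of linear constraints. The next lemma says that an ellipsoid large enough to reach a randomly oriented cone must cross a substantial fraction of random hyperplanes. Set

$$
a=(e-2)\beta,\qquad\omega=\frac{\sqrt e}{e-1}<1.
$$

**Lemma 5.1 (Cones and half-spaces).** *For each $\varepsilon\in(0,1/2)$ there is $\beta_\varepsilon$ with the following property. For every $\beta\ge\beta_\varepsilon$, every $n$ and every ellipsoid $E\ne\{0\}$ in $\mathbb R^n$, there is $V=V(E)>0$ such that*

$$
\mathbb P\Big(\max_{x\in E}\,(g\cdot x+a|x|)\ge(1+\varepsilon)V\Big)\le e^{-\varepsilon^2a^2/4}, \tag{5.1}
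$$

$$
\mathbb P\big(h_E(g)\ge(1-\varepsilon)\omega V\big)\ge e^{-(e-2+\varepsilon)\beta^2/2}. \tag{5.2}
$$

*Proof.* After an orthogonal change of variables, $E=c+LB^n$, where $L$ is diagonal with entries $l_1\ge\dots\ge l_n\ge0$, and $c_1\ge0$. Let $H(g)$ be the maximum in (5.1).

*Step 1: an affine substitute for the maximizer.* We construct a number $\rho>0$, a diagonal matrix $D\succeq0$, a vector $x_0$, and a random vector $S$ with the following properties. The vector $X=c+LS$ satisfies $X=\mathbb EX+Dg$, and

$$
\mathbb E|S|^2\le1,\qquad|x_0|^2+\operatorname{tr}D^2\le\rho^2\le(1+\varepsilon)\,\mathbb E|X|^2,\qquad\|D\|\le\frac\rho{\varepsilon a}. \tag{5.3}
$$

Moreover, with $V=\operatorname{tr}D+a\rho$,

$$
H(g)\le V+g\cdot x_0+\tfrac12\big(g^\top Dg-\operatorname{tr}D\big). \tag{5.4}
$$

If $L=0$, take $S=0$, $D=0$, $x_0=c$ and $\rho=|c|$. Otherwise, for $\nu>0$ and $\lambda\ge(1+\varepsilon)\nu l_1^2$, define

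$$
U(g)=\frac{a^2}{2\nu}+\frac\lambda2+\max_{s\in\mathbb R^n}\Big[g\cdot(c+Ls)+\frac\nu2|c+Ls|^2-\frac\lambda2|s|^2\Big].
$$

Then $H\le U$, because $a|x|\le a^2/(2\nu)+\nu|x|^2/2$. The maximizer is $S_0=(\lambda\mathrm I_n-\nu L^2)^{-1}L(g+\nu c)$. Write

$$
X_0=c+LS_0=x_0+Dg,\qquad D=L^2(\lambda\mathrm I_n-\nu L^2)^{-1},\qquad\rho=a/\nu.
$$

The restriction on $\lambda$ gives $\|D\|\le1/(\varepsilon\nu)=\rho/(\varepsilon a)$. Since $\nabla U=X_0$, we have

$$
U=\mathbb EU+g\cdot x_0+\tfrac12\big(g^\top Dg-\operatorname{tr}D\big).
$$

Choose an admissible pair $(\lambda,\nu)$ that minimizes $\mathbb EU$. One exists because $\mathbb EU\ge a^2/(2\nu)+\lambda/2$. With $\theta=1-\mathbb E|S_0|^2$,

$$
2\,\partial_\lambda\mathbb EU=\theta,\qquad2\,\partial_\nu\mathbb EU=\mathbb E|X_0|^2-\rho^2.
$$

Optimality in $\lambda$ shows that $\theta\ge0$, and that $\theta=0$ unless $\lambda=(1+\varepsilon)\nu l_1^2$. Optimality under a common rescaling of $\lambda$ and $\nu$ gives $\lambda\theta+\nu(\mathbb E|X_0|^2-\rho^2)=0$. Consequently,

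$$
\rho^2=\mathbb E|X_0|^2+(1+\varepsilon)l_1^2\theta,\qquad
\mathbb EU=\frac{a\rho}2+\frac{\lambda\theta}2+\operatorname{tr}D+\frac\nu2\,\mathbb E|X_0|^2=\operatorname{tr}D+a\rho.
$$

This proves (5.4), and also $|x_0|^2+\operatorname{tr}D^2=\mathbb E|X_0|^2\le\rho^2$.

Finally, let $e_1$ be the first coordinate vector. Put $S=S_0+\sigma e_1$, with $\sigma\ge0$ chosen so that $\mathbb E|S|^2=1$. Then

$$
\mathbb E|X|^2=\mathbb E|X_0|^2+l_1^2\theta+2\sigma l_1c_1\ge\rho^2/(1+\varepsilon),
$$

which completes (5.3).

*Step 2: proof of (5.1).* Let $D_i$ be the diagonal entries of $D$. Put $t=\varepsilon a/(2\rho)$, so that $tD_i\le1/2$. By (5.4) and a Gaussian integration,

$$
\log\mathbb Ee^{t(H-V)}\le\sum_i\Big[\frac{-\log(1-tD_i)-tD_i}2+\frac{t^2x_{0,i}^2}{2(1-tD_i)}\Big]\le t^2\rho^2.
$$

Since $V\ge a\rho$, Markov's inequality bounds the probability in (5.1) by $\exp(t^2\rho^2-t\varepsilon a\rho)=e^{-\varepsilon^2a^2/4}$.

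*Step 3: a change of measure.* Define

$$
r=\big(\mathbb E|X|^2\big)^{1/2},\qquad b=\frac{\operatorname{tr}D}r,\qquad R=\max\{b,\ \omega(b+a)\},\qquad\tau=\frac{R-b}r,
$$

and let $Y=g+\tau X$. We have $0\le\tau r\le a$, and so $\tau\|D\|\le2/\varepsilon$ by (5.3). The log-density of the law of $Y$ with respect to $\gamma$, evaluated at $Y$, is

$$
\Lambda=\tfrac12\big(|Y|^2-|g|^2\big)-\sum_i\log(1+\tau D_i).
$$

The function $\psi(y)=\log(1+y)/y=\int_0^1(1+sy)^{-1}ds$ is convex and decreasing. Suppose that $b>0$. Jensen's inequality with weights $D_i/\operatorname{tr}D$, together with $\operatorname{tr}D^2\le r^2$, gives

$$
\sum_i\log(1+\tau D_i)\ge\tau\operatorname{tr}D\;\psi\Big(\frac{\tau r^2}{\operatorname{tr}D}\Big)=b^2\log\frac Rb.
$$

Also $\mathbb E(|Y|^2-|g|^2)=2\tau rb+\tau^2r^2=R^2-b^2$. We claim that

$$
2\,\mathbb E\Lambda\le R^2-b^2-2b^2\log(R/b)\le(e-2)\beta^2, \tag{5.5}
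$$

where the logarithmic term is zero if $b=0$. Only the second inequality remains to be shown. It is clear if $R=b$. If $b=0$, it follows from $R\le a$.

In the remaining case, write $R/b=\sqrt e\,y$ with $y>e^{-1/2}$. Then $a/b=(e-1)y-1$. Since $(e-2)\beta^2=a^2/(e-2)$, the inequality says that $\Delta(y)\ge0$, where

$$
\begin{aligned}
\Delta(y)&=\big((e-1)y-1\big)^2-(e-2)\big(ey^2-2-2\log y\big)\\
&=(y-1)^2-2(e-2)(y-1-\log y).
\end{aligned}
$$

We have $\Delta'(y)=2(y-1)\big(y-(e-2)\big)/y$. So the minimum of $\Delta$ on $[e^{-1/2},\infty)$ is attained at $e^{-1/2}$ or at $1$. The first expression shows that $\Delta(e^{-1/2})$ is a square, and the second shows that $\Delta(1)=0$. This proves (5.5).

The gradient of $\Lambda$ with respect to $g$ is $\tau Dg+\tau(\mathrm I_n+\tau D)X$. Its $L^2$ norm is at most $\tau r(2+2/\varepsilon)\le3a/\varepsilon$. By the Poincaré and Chebyshev inequalities,

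$$
\mathbb P\big(\Lambda\le(e-2)\beta^2/2+6a/\varepsilon\big)\ge3/4. \tag{5.6}
$$

*Step 4: proof of (5.2).* Every $x\in E$ satisfies $a|x|\le\mathbb EH\le V$. Hence $E\subseteq(V/a)B^n$ and $l_1\le V/a$. As functions of $g$, both $h_E(Y)$ and $|LY|$ are therefore Lipschitz with constant $\eta=3V/(\varepsilon a)$. The Cauchy–Schwarz and Poincaré inequalities give

$$
\mathbb E[X\cdot Y]=c\cdot\mathbb EY+\mathbb E[S\cdot LY]\le c\cdot\mathbb EY+\big(\mathbb E|LY|^2\big)^{1/2}\le\mathbb Eh_E(Y)+\eta.
$$

On the other hand,

$$
\mathbb E[X\cdot Y]=\operatorname{tr}D+\tau r^2=rR\ge\omega(\operatorname{tr}D+ar)\ge\frac{\omega V}{\sqrt{1+\varepsilon}}\ge\Big(1-\frac\varepsilon2\Big)\omega V.
$$

By Chebyshev's inequality, $h_E(Y)\ge(1-\varepsilon/2)\omega V-3\eta$ with probability at least $3/4$. This level is at least $(1-\varepsilon)\omega V$ once $a\ge18/(\omega\varepsilon^2)$. Combining with (5.6),

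$$
\mathbb P\big(h_E(g)\ge(1-\varepsilon)\omega V\big)=\mathbb E\big[e^{-\Lambda}\mathbf 1\{h_E(Y)\ge(1-\varepsilon)\omega V\}\big]\ge\tfrac12e^{-(e-2)\beta^2/2-6a/\varepsilon}.
$$

This implies (5.2) for all $\beta$ above a threshold that depends only on $\varepsilon$. ∎

The constants in the lemma are matched by a unit ball of dimension about $\beta^2$. For that ball, $H\approx(e-1)\beta$, and $h_E(g)$ exceeds $\sqrt e\,\beta$ with probability $e^{-(e-2+o(1))\beta^2/2}$. When $n\gg k$, the ellipsoid $GB^k$ is close to a multiple of such a ball.

### 5.3. The sharp safety factor

We need the net theorem of [13], in the form given in [3]. Let a semialgebraic family of subsets of $\mathbb R^n$ have Vapnik–Chervonenkis (VC) dimension $d$. For every probability measure and every $p\in(0,1/2]$, some set of $O\big((d/p)\log(1/p)\big)$ points in the support meets all members of measure at least $p$.

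**Theorem 5.2 (Sharp safety factor of LDT for convex constraints).** *In the model of Section 5.1, the following statements hold.*

1. *For every $n$, there is a $\kappa$-tight randomized algorithm with two queries, where*
$$
\kappa=\kappa^\star\,\frac{\sqrt{\lceil(\beta+3)^2\rceil+2\log24}}\beta=\kappa^\star+O(1/\beta).
$$
2. *For every $\kappa\in[1,\kappa^\star)$ there are $c_\kappa,C_\kappa,\alpha_\kappa>0$ with the following property. If $\alpha\le\alpha_\kappa$ and $n\ge C_\kappa\log(1/\alpha)$, every $\kappa$-tight randomized algorithm needs at least $\alpha^{-c_\kappa}$ queries.*
3. *Every $\kappa$-tight deterministic algorithm with at most $Q$ queries, where $Q\ge1$, satisfies*
$$
\kappa\ge\frac{\sqrt n-2}{\sqrt{2\log(2Q/\alpha)}}.
$$

*Proof of claim 1.* Take $k=\lceil(\beta+3)^2\rceil$, and return the maximum $\hat q$ of $f$ over $G_1B^k\cup G_2B^k$. For every $u<q_1(f)$, Theorem 3.2 gives $\mathbb P(\hat q\le u)\le1/4$. Hence $\mathbb P(\hat q<q_1(f))\le1/4$. Proposition 3.3 with $K=\{f\le q_\kappa(f)\}$ gives $\mathbb P(\hat q>q_\kappa(f))\le2/24$. The two bounds sum to $1/3$.

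*Proof of claim 2.* Since $\kappa<\kappa^\star$, we can fix $\varepsilon\in(0,1/2)$ such that

$$
\kappa(1+\varepsilon)\sqrt{e-1+3\varepsilon}<\frac{(1-\varepsilon)^3}{1+\varepsilon}\sqrt e. \tag{5.7}
$$

All estimates below hold for $\beta$ sufficiently large in terms of $\varepsilon$. It suffices to treat $n=\lceil9\beta^2/\varepsilon^2\rceil$. In higher dimensions, we let $f$ ignore the extra coordinates and project each query. For this $n$, concentration gives

$$
\mathbb P\big(\big||g|-\sqrt n\big|>\varepsilon\sqrt n\big)\le2e^{-2\beta^2}. \tag{5.8}
$$

*Construction of the instances.* For an ellipsoid $E=c+LB^d$ and a level $s$,

$$
\{y:h_E(y)\ge s\}=\{y:c\cdot y\ge s\}\cup\{y:|L^\top y|^2\ge(s-c\cdot y)^2\}.
$$

Each such set is defined by two polynomial inequalities of degree at most two. The family therefore has VC dimension $O(n^2)$.

Condition $\gamma$ on the ball $\{|y|\le(1+\varepsilon)\sqrt n\}$. By (5.8), each set in (5.2) has conditional measure at least $\frac12e^{-(e-2+\varepsilon)\beta^2/2}$. The net theorem gives a finite subset $\mathcal Y$ of this ball such that

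$$
\#\mathcal Y\le e^{(e-2+2\varepsilon)\beta^2/2},\qquad\max_{y\in\mathcal Y}h_E(y)\ge(1-\varepsilon)\omega V(E)\quad\text{for every ellipsoid }E\ne\{0\}. \tag{5.9}
$$

For $v\in\mathbb R^n$, define the convex functions

$$
f_0(x)=\max\Big\{1,\ \max_{y\in\mathcal Y}y\cdot x\Big\},\qquad\phi_v(x)=\frac{1-\varepsilon}{1+\varepsilon}\,\omega\,\big(v\cdot x+a|x|\big),\qquad f_v=\max\{f_0,\phi_v\}.
$$

Applying (5.9) to single points shows that $\max_{y\in\mathcal Y}y\cdot x>0$ for $x\ne0$. Thus $f_0$ is coercive.

Draw $v\sim\gamma$. For every fixed ellipsoid $E$, (5.1) and (5.9) give

$$
\mathbb P\Big(\max_E\phi_v\ge\max_Ef_0\Big)\le e^{-\varepsilon^2a^2/4}. \tag{5.10}
$$

For $E=\{0\}$, the probability is zero.

*Separation of the quantiles.* A union bound and $2\log(1/\alpha)\le(1+\varepsilon)\beta^2$ give

$$
q_\kappa(f_0)\le\kappa(1+\varepsilon)\sqrt n\,\sqrt{2\log(\#\mathcal Y/\alpha)}\le\kappa(1+\varepsilon)\sqrt{e-1+3\varepsilon}\;\beta\sqrt n.
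$$

Now fix $v$ with $|v|\ge(1-\varepsilon)\sqrt n$. The events $v\cdot g\ge(1-\varepsilon)\beta|v|$ and $|g|\ge(1-\varepsilon)\sqrt n$ hold together with probability at least $\Phi(-(1-\varepsilon)\beta)-2e^{-2\beta^2}>\alpha$. Since $\omega(\beta+a)=\sqrt e\,\beta$,

$$
q_1(f_v)\ge\frac{(1-\varepsilon)^3}{1+\varepsilon}\sqrt e\;\beta\sqrt n.
$$

By (5.7), $q_1(f_v)>q_\kappa(f_0)$. So no output is correct for both functions.

*Agreement of the oracles.* Fix an oracle for $f_0$. Let the oracle for $f_v$ give the same answer whenever that answer is valid for $f_v$. Run an algorithm with at most $Q$ queries on $f_0$, and attach an ellipsoid to each query:

- for (O2), take $E=c+LB^d$;
- for a feasible query (O1), take $E=c+|t^\star|LB^d$;
- for an infeasible query (O1), coercivity forces $L=0$, and we take $E=\{c\}$.

Any returned point $x^\star=c+Lt^\star$ maximizes $f_0$ on $E$. For (O1) with $t^\star\ne0$, this holds because $f_0(c+Lt)<z'$ for $|t|<|t^\star|$, so that $\max_Ef_0=z'=f_0(x^\star)$.

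Suppose that $\max_E\phi_v<\max_Ef_0$. Then $f_v=f_0$ near $x^\star$, so the germs agree. The point $t^\star$ is also a global solution for $f_v$. For (O1) with $t^\star\ne0$, this follows from $\phi_v<z'$ on $E$, and the other cases are immediate. An infeasible query remains infeasible. Thus the answer is valid for $f_v$.

The ellipsoids in the run on $f_0$ are independent of $v$. By (5.10), the runs on $f_0$ and $f_v$ with the same internal randomness differ with probability at most $Qe^{-\varepsilon^2a^2/4}$. Both runs are correct with probability at least $1/3$. In that event, either they differ or $|v|<(1-\varepsilon)\sqrt n$. Hence

$$
\tfrac13\le Qe^{-\varepsilon^2(e-2)^2\beta^2/4}+2e^{-2\beta^2}.
$$

For small $\alpha$, this gives $Q\ge\alpha^{-\varepsilon^2/5}$.

*Proof of claim 3.* We adapt the adversary that Elekes [11] used for volume computation. Run the algorithm on $f(x)=\max\{1,|x|\}$. Let $\theta_1,\theta_2,\dots$ be the directions of the nonzero points returned; there are at most $Q$ of them. For $\eta>0$, let $\Theta_\eta$ be the set of unit vectors within distance $\eta$ of some $\theta_j$. Put

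$$
f_\eta(x)=\max\Big\{1,\ \sup_{\theta\in\Theta_\eta}\theta\cdot x\Big\}.
$$

This function is convex, is at most $f$, and equals $f$ near each returned point. All answers are therefore valid for $f_\eta$, and tightness forces $q_1(f)\le q_\kappa(f_\eta)$.

Cantelli's inequality gives $q_1(f)\ge\mathbb E|g|-1\ge\sqrt n-2$. Choose $r$ with $\mathbb P(|g|>r)\le\alpha/2$. A union bound gives

$$
q_\kappa(f_\eta)\le\kappa\big(\sqrt{2\log(2Q/\alpha)}+\eta r\big).
$$

Letting $\eta\to0$ completes the proof. ∎

## 6. Applications

In the following cases, the subproblems in (4.1) can be eliminated exactly. We describe one mixture component and one replicate, with mean $\mu$ and $\Gamma=\Sigma^{1/2}G_j$. Theorem 4.1 applies when $\mathcal U$ is compact and convex and $J$ is convex.

### 6.1. Joint linear and quadratic constraints

Suppose that safety means satisfying a finite system of inequalities whose data are affine in $u$. A linear row $p(u)\cdot\xi\le d(u)$ becomes the second-order cone constraint

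$$
p(u)\cdot\mu+|\Gamma^\top p(u)|\le d(u).
$$

For a row $|A(u)\xi+b(u)|\le d(u)$, the S-lemma [1] gives the equivalent condition that, for some scalar $\lambda$,

$$
\begin{pmatrix}d-\lambda&0&(A\mu+b)^\top\\0&\lambda\mathrm I_k&(A\Gamma)^\top\\A\mu+b&A\Gamma&d\,\mathrm I\end{pmatrix}\succeq0.
$$

The sizes of these blocks are independent of $n$ and grow logarithmically in $1/\alpha$. The risk is not divided among the rows, and the factor (4.2) does not depend on their number.

### 6.2. Pointwise state constraints for a linear PDE

Let the state be $y(x;u,\xi)=y_0(x;u)+\ell(x)\cdot\xi$. Here $y_0$ is affine in $u$, both terms are continuous on a compact domain $\Omega$, and $\xi$ is a centered Gaussian vector that describes the source. Suppose that $y\le z$ must hold throughout $\Omega$ with probability $1-\alpha$.

Let $y_{jl}(x)$ be the responses $\ell(x)\cdot\xi$ to $Nk$ independent samples of the source. The constraints in (4.1) become

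$$
y_0(x;u)+\Big(\sum_{l=1}^ky_{jl}(x)^2\Big)^{1/2}\le z,\qquad x\in\Omega,\ j\le N.
$$

This is a deterministic state constraint, and its margin is computed once from $Nk$ PDE solves. The first-order LDT formulation uses $\beta$ times the exact standard deviation as the margin, which protects each point separately. The sampled margin protects all points together, with guarantees that do not depend on the mesh or on the covariance of the source.

## 7. Discussion and conclusions

The doubt raised in [21] is justified for sampling-free methods. No fixed number of deterministic LDT subproblems gives a dimension-free safety factor for convex constraints. Once the covariance is randomized, however, the same subproblems give a bounded factor at every level of rarity. Its limit is $\sqrt{e/(e-1)}$, and improving on this constant costs a power of $1/\alpha$ subproblems.

The results have three limitations.

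- The guarantees need global solutions of the subproblems. A local solver can miss a violation.
- The constant is approached slowly. The explicit factor in claim 1 of Theorem 5.2 is about $2.2$ at $\alpha=10^{-6}$. We have not optimized the lower-order terms, and (3.2) can be evaluated numerically to justify a smaller $k$.
- The lower bound concerns access to $f$ through subproblems with Gaussian rate functions. It does not restrict algorithms that use an explicit description of $f$ or subproblems over other sets.

Two questions remain open. One is the best exponent $c_\kappa$ for $1\le\kappa<\kappa^\star$. The other is whether the rate function of a small empirical distribution has similar guarantees for non-Gaussian log-concave uncertainty.

## References

[1] A. Ben-Tal, L. El Ghaoui and A. Nemirovski, *Robust Optimization*, Princeton University Press, 2009.

[2] J. Blanchet, J. Jorritsma and B. Zwart, Optimization under rare events: scaling laws for linear chance-constrained programs, arXiv:2407.11825.

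[3] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, *J. ACM* 36 (1989).

[4] C. Borell, Geometric bounds on the Ornstein–Uhlenbeck velocity process, *Z. Wahrsch. Verw. Gebiete* 70 (1985).

[5] G. Calafiore and M. C. Campi, Uncertain convex programs: randomized solutions and confidence levels, *Math. Program.* 102 (2005).

[6] J. Choi, A. Deo, C. Lagoa and A. Subramanyam, Decision scaling for rare chance-constrained programs, arXiv:2603.17344.

[7] G. Dematteis, T. Grafke and E. Vanden-Eijnden, Extreme event quantification in dynamical systems with random components, *SIAM/ASA J. Uncertain. Quantif.* 7 (2019).

[8] A. Deo and K. Murthy, The scaling behaviors in achieving high reliability via chance-constrained optimization, arXiv:2504.07728.

[9] I. Dumitriu and A. Edelman, Matrix models for beta ensembles, *J. Math. Phys.* 43 (2002).

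[10] R. Eldan, A two-sided estimate for the Gaussian noise stability deficit, *Invent. Math.* 201 (2015).

[11] G. Elekes, A geometric inequality and the complexity of computing volume, *Discrete Comput. Geom.* 1 (1986).

[12] E. Erdoğan and G. Iyengar, Ambiguous chance constrained problems and robust optimization, *Math. Program.* 107 (2006).

[13] D. Haussler and E. Welzl, ε-nets and simplex range queries, *Discrete Comput. Geom.* 2 (1987).

[14] M. Isaksson and E. Mossel, Maximally stable Gaussian partitions with discrete applications, *Israel J. Math.* 189 (2012).

[15] B. Klartag and O. Regev, Quantum one-way communication is exponentially stronger than classical communication, arXiv:1009.3640.

[16] H. J. Landau and L. A. Shepp, On the supremum of a Gaussian process, *Sankhyā Ser. A* 32 (1970).

[17] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[18] A. E. Litvak, V. D. Milman and G. Schechtman, Averages of norms and quasi-norms, *Math. Ann.* 312 (1998).

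[19] J. Neeman, A multidimensional version of noise stability, *Electron. Commun. Probab.* 19 (2014).

[20] A. Nemirovski and A. Shapiro, Scenario approximations of chance constraints, in *Probabilistic and Randomized Methods for Design under Uncertainty*, Springer, 2006.

[21] S. Tong, A. Subramanyam and V. Rao, Optimization under rare chance constraints, *SIAM J. Optim.* 32 (2022).

[22] C. A. Tracy and H. Widom, On orthogonal and symplectic matrix ensembles, *Comm. Math. Phys.* 177 (1996).

[23] Q. Wang, A. Katsevich and S. Tong, Geometry-informed importance sampling for rare events, arXiv:2610.27442.
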